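\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal{P}}

\title[The Price of Favoring Recent Points]{The Price of Favoring Recent Points in Mirror Descent Methods with Functional Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper, the mirror descent method with productive and non-productive steps is studied for convex Lipschitz problems with a functional constraint, on sets of bounded diameter. The step sizes $\gamma_k$ are proportional to $k^{-1/2}$, the tolerance $\eps$ is fixed, and the output is the average of the productive points with weights $\gamma_k^{-m}$. If only the initial Bregman divergence is bounded, then for each fixed $m>-1$ the worst-case number of iterations is of order $\eps^{-2m-4}$, up to a factor $\ln^2(1/\eps)$. The lower bound holds for the entropy on a simplex with five vertices. If the divergence is bounded and grows along segments with exponent $q\in[1,2]$, then for all $0\le m\le\infty$ the worst-case number of iterations is
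$\Theta\big(\eps^{-2}\min\{(m+2)/\ln(m+2),\,\eps^{-2}\}^{2/q}\big)$,
with a lower bound in three variables. In particular, the last productive point ($m=\infty$) needs $\Theta(\eps^{-4})$ iterations in the Euclidean case and $\Theta(\eps^{-6})$ iterations over all bounded divergences.
\end{abstract}

\maketitle

\section{Introduction}

The mirror descent method goes back to \cite{NY}, and its usual analysis to \cite{BT}. With step sizes $\gamma_k$ of order $k^{-1/2}$, that analysis gives the rate $O(N^{-1/2}\ln N)$ for the average of the first $N$ points with weights $\gamma_k$. When the Bregman divergence is bounded, other weights remove the logarithm. The weights $\gamma_k^{-1}$ were used in \cite{NL}. The family $\gamma_k^{-m}$, $m\ge-1$, was analyzed in \cite{ZZX} for the subgradient method and in \cite{ASAA,YA} for mirror descent. It is close to the polynomial-decay averaging of \cite{SZ}.

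As $m\to\infty$, the average tends to the last point. Without functional constraints this costs little. The last point of mirror descent has error $O(N^{-1/2}\ln N)$ even if only the initial divergence is bounded \cite{LZ}, so by convexity the same rate holds for every fixed $m>-1$. In the Euclidean case the logarithmic losses of the last point are known precisely \cite{SZ,HLPR,ZG,KS}, and for constant steps they disappear in each fixed dimension \cite{BCCP}.

Problems with a functional constraint $g(x)\le0$ are commonly solved by a switching scheme \cite{Polyak,NY,CoMirror,BDGST}. It makes a productive step along a subgradient of the objective when $g(x^k)\le\eps$, and a non-productive step along a subgradient of $g$ otherwise. Alkousa, Stonyakin, Abdo and Alcheikh \cite[Sect.~5]{ASAA} combined this scheme with the weights $\gamma_k^{-m}$. For a bounded divergence, their stopping rule is met after $O((m+2)^2\eps^{-2})$ iterations. Their Corollary~5.4 states a bound $O(\eps^{-2})$ that does not depend on $m$, and their experiments improve as $m$ grows. We know of no earlier lower bound for these outputs beyond the general $\Omega(\eps^{-2})$.

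In this paper, we determine how far this weighting scheme can be pushed. With a functional constraint, the cost of favoring recent points is polynomial, and it depends on the prox-function. Put
\begin{equation}\label{eq:mu}
\mu=\min\left\{\frac{m+2}{\ln(m+2)},\ \frac1{\eps^{2}}\right\}\quad(m\ge0),\qquad \mu=\frac1{\eps^2}\quad(m=\infty).
\end{equation}
Table~\ref{tab} lists the results. In its first row, the classical weights $m=-1$ need only $O(\eps^{-2}\ln^2(1/\eps))$ iterations. The value $m=5$, used in the experiments of \cite{ASAA}, needs $\Omega(\eps^{-14})$ iterations for the entropy. The other rows are sharp up to constants, uniformly in $m$ and $\eps$.

\begin{table}[ht]
\begin{tabular}{lll}
\hline
Prox-structure & Weights $\gamma_k^{-m}$ & Last productive point\\ \hline\hline
Initial divergence bounded & $\eps^{-2m-4}$ & no finite bound\\
Divergence bounded & $\eps^{-2}\mu^{2}$ & $\eps^{-6}$\\
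Growth exponent $q\in[1,2]$ & $\eps^{-2}\mu^{2/q}$ & $\eps^{-2-4/q}$\\
Euclidean & $\eps^{-2}\mu$ & $\eps^{-4}$\\ \hline
\end{tabular}
\caption{Worst-case number of iterations of Algorithm~\ref{alg} for small $\eps$, on sets of bounded diameter. The first row is for fixed $m>-1$, up to a factor $\ln^2(1/\eps)$. The others are for all $m\ge0$.}
\label{tab}
\end{table}

Several ingredients come from earlier work. Comparing with an earlier iterate, and the recursion for suffix averages, are taken from \cite{SZ}. Convex combinations of iterates and the solution serve as reference points in \cite{ZG}. An oscillation started by a half step, and a slow drift driven by nearly opposite subgradients, appear in \cite{BCCP}. That decreasing steps and an unbounded divergence can cause linear regret in online learning was shown in \cite{OP}. Here the objective is fixed, and the constraint produces the long delay.

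The rest of the paper has four sections. Sect.~\ref{sec:basics} fixes the method and the problem classes. Sect.~\ref{sec:hard} constructs the problem behind the lower bounds. Sect.~\ref{sec:unbounded} treats unbounded divergences, and Sect.~\ref{sec:bounded} bounded ones. Numerical constants are not optimized.

\section{Fundamentals}\label{sec:basics}

Let $Q$ be a compact convex set in a finite-dimensional space with norm $\|\cdot\|$. Let $\psi$ be continuous and $1$-strongly convex on $Q$. We assume that $\psi$ is differentiable on $Q$ or, as for the entropy, on a convex subset that contains all iterates. The Bregman divergence is
\[
V(u,x)=\psi(u)-\psi(x)-\langle\nabla\psi(x),u-x\rangle\ \ge\ \tfrac12\|u-x\|^2 .
\]
We consider the problem
\begin{equation}\label{eq:problem}
f^*=\min\{f(x):\ x\in Q,\ g(x)\le0\},
\end{equation}
with a solution $x^*$. The functions $f$ and $g$ are convex and $1$-Lipschitz, and the subgradients used have dual norm at most $1$. A common Lipschitz constant $M$ and a strong convexity constant $\sigma$ reduce to this case by rescaling, with $\eps\sqrt\sigma/M$ in place of $\eps$. A point $x\in Q$ is an \emph{$\eps$-solution} if $f(x)-f^*\le\eps$ and $g(x)\le\eps$. Throughout, $0<\eps\le1/4$.

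Algorithm~\ref{alg} is Algorithm~3 of \cite{ASAA} with the non-adaptive step sizes of that paper.

\begin{algorithm}[ht]
\caption{Mirror descent with weighted productive points.}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\eps$, $x^1\in Q$, $N$, $m\in[-1,\infty]$, step sizes $\gamma_k=\sqrt{2/k}$.
\FOR{$k=1,\dots,N$}
\IF{$g(x^k)\le\eps$}
\STATE take $h_k\in\partial f(x^k)$ and add $k$ to $I$ (productive step),
\ELSE
\STATE take $h_k\in\partial g(x^k)$ and add $k$ to $J$ (non-productive step).
\ENDIF
\STATE $x^{k+1}=\arg\min_{x\in Q}\{\gamma_k\langle h_k,x\rangle+V(x,x^k)\}$.
\ENDFOR
\ENSURE $\hat x=\sum_{k\in I}k^{m/2}x^k\big/\sum_{k\in I}k^{m/2}$, or $\hat x=x^{\max I}$ if $m=\infty$.
\end{algorithmic}
\end{algorithm}

We say that the algorithm \emph{succeeds} if $I\ne\emptyset$ and $\hat x$ is an $\eps$-solution. By convexity, $g(\hat x)\le\eps$ whenever $I\neq\emptyset$, so only $f(\hat x)$ needs to be estimated.

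Fix $\theta\ge10$. The class $\cP_0$ consists of all problems, prox-functions and initial points, in any dimension, with
\[
\operatorname{diam}Q\le\theta,\qquad V(x^*,x^1)\le\theta .
\]
For $q\in[1,2]$, the class $\cP_q\subset\cP_0$ requires in addition that $\psi$ be differentiable on $Q$ and that
\begin{equation}\label{eq:growth}
V\big((1-t)x+tu,\ x\big)\le\theta t^q\qquad\forall x,u\in Q,\ t\in[0,1].
\end{equation}
Since $V$ is convex in its first argument, for $q=1$ this says exactly that $V\le\theta$ on $Q\times Q$. Condition \eqref{eq:growth} holds for a suitable $\theta$ if $\nabla\psi$ is H\"older continuous with exponent $q-1$. The Euclidean prox-function has $q=2$.

Let $N_m(\eps,\cP)$ be the least $N_0$ such that the algorithm succeeds for all $N\ge N_0$, all members of $\cP$ and all choices of subgradients.

For $u\in Q$, put $\phi_k(u)=f(x^k)-f(u)$ if $k\in I$, and $\phi_k(u)=g(x^k)-g(u)$ if $k\in J$. The standard one-step inequality (see \cite{BT} or the proof of \cite[Theorem~3.1]{ASAA}) reads
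\begin{equation}\label{eq:step}
\gamma_k\phi_k(u)\le V(u,x^k)-V(u,x^{k+1})+\tfrac12\gamma_k^2 .
\end{equation}
We also use the estimate
\begin{equation}\label{eq:sum}
\sum_{k=a}^l\gamma_k\le2\sqrt2\,\big(\sqrt l-\sqrt{a-1}\big)\le2(l-a+1)\gamma_l,
\end{equation}
and summation by parts: with $\lambda_0=0$,
\begin{equation}\label{eq:abel}
\sum_{k=1}^N\lambda_kc_k=\sum_{a=1}^N(\lambda_a-\lambda_{a-1})\sum_{k=a}^Nc_k .
\end{equation}
Finally, we write $\tau=\eps\sqrt N$.

\section{A hard problem with a functional constraint}\label{sec:hard}

The problem depends on three linear functionals $s,Y,W$ on $Q$. It is used with two prox-structures, each of which has dual coordinates $(\xi,y,w)$.

\smallskip\noindent\textbf{The simplex.} Here $Q=\{x\in\mathbb R^5_+:\sum x_i=1\}$, the norm is $\ell_1$, and $\psi=\sum x_i\ln x_i$. Put $s=x_1$, $Y=x_2-x_3$ and $W=x_4-x_5$. The point with dual coordinates $(\xi,y,w)$ is
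\[
x=Z^{-1}(e^\xi,e^y,e^{-y},e^w,e^{-w}),\qquad Z=e^\xi+2\cosh y+2\cosh w .
\]
If $x^1$ is the barycenter, then $V(u,x^1)\le\ln5$ for all $u$, so this structure belongs to $\cP_0$.

\smallskip\noindent\textbf{The cube.} Here $Q=[-1,1]^3$ with coordinates $(s,Y,W)$, the norm is $\ell_2$, and
\[
\psi=\omega(s)+\tfrac12(Y^2+W^2),\qquad
\omega(s)=\begin{cases}s^2/2+|s|^q/q,&1<q<2,\\ s^2/2,&q=2.\end{cases}
\]
The dual coordinates are $(\omega'(s),Y,W)$, and $|\omega'(s)|\ge|s|^{q-1}$. The derivative of $|s|^q/q$ is $(q-1)$-H\"older with constant $2$. Hence the left side of \eqref{eq:growth} is at most $6t^2+\frac2q(2t)^q\le10t^q$, and this structure belongs to $\cP_q$.

\smallskip
In both cases, a step of size $\gamma$ along $p_1\nabla s+p_2\nabla Y+p_3\nabla W$ subtracts $\gamma(p_1,p_2,p_3)$ from the dual coordinates, provided that the resulting point lies in $Q$. Moreover, if $|y|,|w|\le1$ and $|s|\le1/8$, then
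\begin{equation}\label{eq:compare}
Y=\rho y,\qquad W=\rho'w\qquad\text{with }\rho,\rho'\in[1/4,1].
\end{equation}
For the simplex this follows from $Y=2Z^{-1}\sinh y$, $W=2Z^{-1}\sinh w$ and $4\le Z\le8$.

Let $K\ge2$, $n=N-K+1\ge64$ and $0<\delta\le1/4$, and put
\[
\Delta=\sqrt{n/N},\qquad T=\sum_{k=K}^N\gamma_k,\qquad b=2^{-5},\qquad\zeta=\frac1{4\sqrt n}\le b,\qquad c_0=2^{-12}.
\]
Note that $\sqrt n\,\gamma_N=\sqrt2\Delta$ and $T\le2n\gamma_N$. For a number $s_0$ to be chosen, define
\begin{equation}\label{eq:hard}
\begin{aligned}
f&=b|Y|+b|W|+\delta s,\\
g&=\eps+2\eps(s_0-s)+b|Y|-\zeta W .
\end{aligned}
\end{equation}
Both functions are convex and $1$-Lipschitz.

The idea is as follows. The objective slowly lowers $s$ until the constraint is violated at step $K$. This starts an oscillation in $Y$ that keeps the constraint violated. The method could restore feasibility by raising $s$, but the prox-function makes $s$ respond slowly. So it raises $W$ instead, which spoils the objective.

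\begin{theorem}\label{th:hard}
Consider either structure. Let $\xi_1$ be given, and let $\xi_k=\xi_1-\delta\sum_{i<k}\gamma_i$ for $k\le K$. Suppose that the points with dual coordinates $(\xi_k,0,0)$, $k\le K$, lie in $Q$, and let $x^1$ be the first of them. Suppose also that
\begin{equation}\label{eq:H}
|s|<\min\{1/8,\ 2^{-16}\gamma_N/\eps\}
\end{equation}
whenever $\xi_K-\delta T\le\xi\le\xi_K+2\eps T$ and $|y|,|w|\le1$.

Then there are $s_0$ and a choice of subgradients such that problem \eqref{eq:problem} with the functions \eqref{eq:hard} is feasible, $I\neq\emptyset$, and for every $m\in[-1,\infty]$,
\begin{equation}\label{eq:lower}
f(\hat x)-f^*\ge2^{-18}\Delta\min\{1,R\}-2\delta .
\end{equation}
Here $R=\infty$ if $m=\infty$, and otherwise
\[
R=\frac{(m+2)\Delta}{12\sqrt K}\Big(1+\frac{c_0n}{K}\Big)^{(m+1)/2}.
\]
\end{theorem}

\begin{proof}
Along the points $(\xi_k,0,0)$, $k\le K$, the value of $s$ strictly decreases. Choose $s_0$ strictly between its values for $k=K$ and $k=K-1$, so close to the former that $s_0$ satisfies \eqref{eq:H}. The point with $s=1$ and $Y=W=0$ is feasible, so $f^*\le\delta$.

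Define $\alpha_k=\sum_{j\ge0}(-1)^j\gamma_{k+j}$. Then $\alpha_k>0$ and $\alpha_k+\alpha_{k+1}=\gamma_k$. The differences $\gamma_k-\gamma_{k+1}$ decrease, so $\alpha_k\ge\alpha_{k+1}$. Therefore
\[
\gamma_k/2\le\alpha_k\le\gamma_k,\qquad\beta:=b\,\alpha_{K+1}/\gamma_K\in(0,b/2].
\]
At $Y=0$ we take the slope of $b|Y|$ to be $0$ in $f$ and $\beta$ in $g$. At $W=0$ we take the slope of $b|W|$ to be $0$.

\smallskip\noindent\textbf{Step 1 (the trajectory).}
The steps $k<K$ are productive and change only $\xi$. Step $K$ is non-productive and gives $y_{K+1}=-b\alpha_{K+1}$ and $w_{K+1}=\zeta\gamma_K$.

We claim that for $K<k\le N$, the coordinate $\xi_k$ lies in the interval specified after \eqref{eq:H}, $|y_k|=b\alpha_k$, and $|w_k|<1$. Assume this up to some $k<N$. Write
\[
g(x^k)=\eps+G_k-\zeta W_k,\qquad G_k=2\eps(s_0-s_k)+b|Y_k| .
\]
By \eqref{eq:H}, $2\eps|s_0-s_k|\le b^2\gamma_N/16$. By \eqref{eq:compare}, $b\gamma_k/8\le|Y_k|\le b\gamma_k$. Hence
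\begin{equation}\label{eq:G}
b^2\gamma_k/16\le G_k\le2b^2\gamma_k,\qquad k\in I\iff\zeta W_k\ge G_k .
\end{equation}

Both $f$ and $g$ have slope $b\operatorname{sign}y_k$ in $Y$. So for either kind of step,
\[
|y_{k+1}|=b|\gamma_k-\alpha_k|=b\alpha_{k+1}.
\]
A non-productive step adds $2\eps\gamma_k$ to $\xi$ and $\zeta\gamma_k$ to $w$. A productive step has $w_k>0$ by \eqref{eq:G}, and it subtracts $\delta\gamma_k$ from $\xi$ and $b\gamma_k$ from $w$. Thus $\xi_{k+1}$ stays in its interval, and
\[
-b\le w_{k+1}\le\zeta T\le\Delta/\sqrt2 .
\]
The same bounds hold for $\xi_{K+1}$ and $w_{K+1}$. This proves the claim, and with it \eqref{eq:G} for all $K<k\le N$.

\smallskip\noindent\textbf{Step 2 (productive points after $K$ are bad and late).}
Let $I'=I\cap(K,N]$ and $k\in I'$. By \eqref{eq:G},
\begin{equation}\label{eq:W}
W_k\ge\frac{b^2\gamma_k}{16\zeta}=c_0\sqrt n\,\gamma_k\ge c_0\Delta .
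\end{equation}
On the other hand, \eqref{eq:sum} gives $W_k\le w_k\le\zeta\sum_{i=K}^{k-1}\gamma_i\le3\zeta(k-K)\gamma_k$. Comparing the two bounds, we get $k\ge K+c_0n$.

\smallskip\noindent\textbf{Step 3 (there are enough of them).}
We show that $P:=\sum_{k\in I'}\gamma_k\ge\Delta/4$. Let $l\ge K$ be the last non-productive index. If $l-K<n/2$, then at least $n/4$ productive steps follow it, and $P\ge n\gamma_N/4\ge\Delta/4$.

Otherwise $l\ge N/2$, so $\sqrt n\,\gamma_l\le2\Delta$. By \eqref{eq:G}, $W_l<2b^2\gamma_l/\zeta\le\Delta/64$, and hence $w_l\le\Delta/16$. By Step~1,
\[
w_l\ge\zeta\sum_{k=K}^{l-1}\gamma_k-(\zeta+b)P\ge\frac{\zeta n\gamma_N}2-2bP\ge\frac\Delta8-\frac P{16}.
\]
So $P\ge\Delta$ in this case.

\smallskip\noindent\textbf{Step 4 (the output).}
Let $m<\infty$. The points $x^k$ with $k<K$ have $W=0$ and total weight
\[
\Lambda_0=\sum_{k<K}k^{m/2}\le\frac2{m+2}K^{(m+2)/2}.
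\]
By Steps 2 and 3, the other productive points have total weight
\[
\Lambda_1=\frac1{\sqrt2}\sum_{k\in I'}\gamma_kk^{(m+1)/2}\ge\frac\Delta6(K+c_0n)^{(m+1)/2}\ge R\Lambda_0 .
\]
Since $W$ is linear, \eqref{eq:W} gives
\[
W(\hat x)\ge c_0\Delta\frac{\Lambda_1}{\Lambda_0+\Lambda_1}\ge\frac{c_0\Delta}2\min\{1,R\}.
\]
For $m=\infty$ the resulting bound follows from \eqref{eq:W} and $I'\neq\emptyset$. Finally, $f(\hat x)-f^*\ge bW(\hat x)-2\delta$, which is \eqref{eq:lower}.
\end{proof}

\begin{remark}
The choice of subgradients at the kinks is not essential. In $f$, replace $|Y|$ and $|W|$ by $\max\{0,|Y|-\eta\}$ and $\max\{0,|W|-\eta\}$. In $g$, replace $b|Y|$ by $\max\{\beta Y,\,b|Y|-\eta\}$. Both functions can only decrease, and by at most $\eta$. For small $\eta>0$, the finitely many inequalities $g(x^k)>\eps$ remain true, and each $h_k$ is now the unique gradient. So the trajectory is the same, and \eqref{eq:lower} changes by at most $\eta$.
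\end{remark}

\section{Mirror descent method with unbounded divergence}\label{sec:unbounded}

For the entropy, the worst-case error stays above an absolute constant for about $\eps^{-2m-4}$ iterations.

\begin{theorem}\label{th:entropy}
Let $m\in(-1,\infty]$. There is $N_0(m)$ with the following property. For all $N\ge N_0(m)$ and
\[
\eps\le2^{-32}N^{-1/(2m+4)},
\]
there is a problem of the form \eqref{eq:hard} on the simplex in $\mathbb R^5$ for which Algorithm~\ref{alg}, with the entropy prox-function and started at the barycenter, gives $f(\hat x)-f^*\ge2^{-20}$.
\end{theorem}

\begin{proof}
We apply Theorem~\ref{th:hard} with
\[
\xi_1=0,\qquad\delta=2^{-21},\qquad K=\big\lfloor c_0N^{1-1/(m+2)}\big\rfloor .
\]
Since $m>-1$, the number $K$ grows as a positive power of $N$. For large $N$ we have $K\ge2$, $n\ge64$, $\Delta^2\ge1/2$ and
\[
\sqrt{K/N}\ge2^{-13/2}N^{-1/(2m+4)}.
\]
The assumption on $\eps$ then gives $2\eps T\le6\eps\sqrt N\le\delta\sqrt K/2$. Also $\xi_K\le-\delta\sqrt K$. Hence, for all $\xi\le\xi_K+2\eps T$,
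\[
0<s\le e^\xi\le e^{-\delta\sqrt K/2}.
\]
This decays faster than any power of $N$, so \eqref{eq:H} holds for $N\ge N_0(m)$.

If $m<\infty$, then $K+c_0n\ge c_0N$ and $K^{(m+2)/2}\le c_0^{(m+2)/2}N^{(m+1)/2}$. Therefore $R\ge c_0^{-1/2}\Delta/12\ge1$. In all cases, \eqref{eq:lower} gives
\[
f(\hat x)-f^*\ge2^{-18}/\sqrt2-2^{-20}>2^{-20}. \qedhere
\]
\end{proof}

The exponent $2m+4$ cannot be increased, for any prox-function and in any dimension.

\begin{theorem}\label{th:upper0}
There is $C=C(\theta)$ such that, for every $m\in[-1,\infty)$, Algorithm~\ref{alg} succeeds on every member of $\cP_0$ whenever
\[
N\ge C\,(43\theta)^{2m+2}\,\eps^{-2m-4}\ln^2(1/\eps).
\]
\end{theorem}

\begin{proof}
For $k\in I$ put $d_k=f(x^k)-f^*-\eps$, so that $|d_k|\le2\theta$. Let
\[
U_a=\sum_{k\in I,\ k\ge a}\gamma_kd_k,\qquad a_0=\Big(\frac\tau{30\theta}\Big)^2 .
\]
The assumption gives $\tau\ge\sqrt C\ln(1/\eps)$. So for large $C$ we have $a_0\ge1$ and $\theta+1+\ln N\le\tau/5$.

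We have $\phi_k(x^*)=\eps+d_k$ for $k\in I$, and $\phi_k(x^*)>\eps$ for $k\in J$. Summing \eqref{eq:step} and using $\gamma_k^2/2=1/k$, we get
\[
U_1\le\theta+1+\ln N-\eps\sum_{k=1}^N\gamma_k\le\frac\tau5-\sqrt2\,\tau .
\]
In particular, $I\ne\emptyset$. By \eqref{eq:sum}, $U_a\le U_1+4\sqrt2\,\theta\sqrt a$. Hence
\begin{equation}\label{eq:early}
U_a\le-\tau\qquad\forall a\le a_0 .
\end{equation}

Next we show that
\begin{equation}\label{eq:late}
U_a\le L:=2+2\ln(30\theta/\eps)\qquad\forall a\le N .
\end{equation}
Let $a$ be the smallest index at which $U_a$ is maximal. We may assume $U_a>0$, so that $a>a_0$ by \eqref{eq:early}. Since $U_{a-1}<U_a$, the index $j=a-1$ is productive and $d_j<0$.

Take $u=x^j$. Then $\phi_j(u)=0$. For $k\in I$ we have $\phi_k(u)=d_k-d_j>d_k$, and for $k\in J$ we have $\phi_k(u)>0$. Summing \eqref{eq:step} from $j$ to $N$ gives
\[
U_a\le\sum_{k=j}^N\frac1k\le1+\ln\frac{2N}{a_0}\le L,
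\]
which proves \eqref{eq:late}.

Now apply \eqref{eq:abel} with the non-decreasing sequence $\lambda_k=k^{(m+1)/2}$. Since $\lfloor a_0\rfloor\ge a_0/2\ge(\eps/(43\theta))^2N$, the bounds \eqref{eq:early} and \eqref{eq:late} give
\[
\sqrt2\sum_{k\in I}k^{m/2}d_k\le L\lambda_N-\tau\lambda_{\lfloor a_0\rfloor}
\le\lambda_N\Big(L-\tau\Big(\frac\eps{43\theta}\Big)^{m+1}\Big).
\]
The right side is at most $\lambda_N(L-\sqrt C\ln(1/\eps))$, which is negative for large $C$. By convexity, $f(\hat x)-f^*\le\eps$.
\end{proof}

\begin{corollary}\label{cor:unbounded}
For each fixed $m\in(-1,\infty)$ there are constants $c_m,C_m>0$, depending only on $m$ and $\theta$, such that for all sufficiently small $\eps$,
\[
c_m\,\eps^{-2m-4}\le N_m(\eps,\cP_0)\le C_m\,\eps^{-2m-4}\ln^2(1/\eps).
\]
Moreover, $N_{-1}(\eps,\cP_0)=O(\eps^{-2}\ln^2(1/\eps))$, and $N_\infty(\eps,\cP_0)=\infty$ for $\eps\le2^{-32}$.
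\end{corollary}

\begin{proof}
The upper bounds are Theorem~\ref{th:upper0}. For the lower bounds, apply Theorem~\ref{th:entropy} with $N=\lfloor(2^{-32}/\eps)^{2m+4}\rfloor$ if $m<\infty$, and with arbitrarily large $N$ if $m=\infty$.
\end{proof}

We do not know whether the factor $\ln^2(1/\eps)$ in the first upper bound is necessary. The hard problem depends on $N$ and $\eps$, so the corollary concerns guarantees that hold uniformly over the class.

\begin{remark}
The proofs in \cite[Sect.~5]{ASAA} use a uniform bound on $V(x^*,x^k)$. It comes from condition (3.3) of that paper and is not repeated in the statements of Section~5 there. Theorem~\ref{th:entropy} shows that a bound on $V(x^*,x^1)$ cannot replace it for any $m>-1$. This remains true if $\psi$ must be differentiable on all of $Q$. Indeed, we may restrict the simplex by $x_i\ge\eta$, with $\eta$ so small that the trajectory does not change. The point with $s=1-4\eta$ and $Y=W=0$ is then still feasible.
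\end{remark}

\section{Mirror descent method with bounded divergence}\label{sec:bounded}

In this section $m\in[0,\infty]$, $q\in[1,2]$, and $\mu$ is given by \eqref{eq:mu}.

\begin{theorem}\label{th:lowerq}
There is an absolute constant $c>0$ such that, for every $N\le c\,\eps^{-2}\mu^{2/q}$, Algorithm~\ref{alg} fails on some member of $\cP_q$ with at most three variables and piecewise linear $f$ and $g$. For $q=2$, the prox-function is the standard Euclidean one.
\end{theorem}

\begin{proof}
Suppose first that $\tau\le1/6$. Take $Q=[-1,1]$, $\psi=x^2/2$, $f=2\eps x$, $g=0$ and $x^1=1$. By \eqref{eq:sum}, $x^k\ge1-4\sqrt2\,\tau\ge0$ for all $k\le N$. Hence $f(\hat x)-f^*\ge2\eps$.

Now let $\tau>1/6$. Put $c=\kappa^2/4$, where $\kappa\in(0,1/2)$ is a sufficiently small absolute constant. Then $\tau^q\le\kappa\mu/2$. If $q=1$, we replace $q$ by a slightly larger number. This only shrinks the class, and $\tau^q$ changes by a factor less than $2$. Keeping the same $\mu$, we may thus assume
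\begin{equation}\label{eq:kappa}
1<q\le2,\qquad 1/36\le\tau^q\le\kappa\mu .
\end{equation}

We apply Theorem~\ref{th:hard} on the cube with $n=\lfloor2^{-19}\tau^{-q}N\rfloor\le N/2$. By \eqref{eq:kappa},
\[
\tau^{-q}N=\tau^{2-q}\eps^{-2}\ge\frac{\eps^{-2}}6\ge\frac\mu6\ge\frac1{216\kappa}.
\]
So $n\ge64$ and
\[
2^{-20}\tau^{-q}\le\Delta^2\le2^{-19}\tau^{-q}.
\]
Take $\xi_1=\delta\sum_{k<K}\gamma_k$, with $\delta\le\eps$ so small that $\xi_1<1$. Then $\xi_K=0$. On the interval specified after \eqref{eq:H},
\[
|s|^{q-1}\le|\xi|\le2\eps T\le4\sqrt2\,\tau\Delta^2\le2^{-16}\tau^{1-q}\le(2^{-16}/\tau)^{q-1}.
\]
Thus $|s|\le2^{-16}/\tau$. Since $\gamma_N/\eps=\sqrt2/\tau$, condition \eqref{eq:H} holds.

It remains to estimate \eqref{eq:lower}. By \eqref{eq:kappa}, $\Delta^2\ge2^{-20}/(\kappa\mu)$, and therefore
\begin{equation}\label{eq:Delta}
\Delta\ge2^{-10}\kappa^{-1/2}\eps .
\end{equation}
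If $m<\infty$, the same bound gives
\[
z:=(m+2)\Delta^2\ge2^{-20}\kappa^{-1}\ln(m+2).
\]
Also $\tau\le m+2$ by \eqref{eq:kappa}. For small $\kappa$, we get
\[
\Big(1+\frac{c_0n}K\Big)^{(m+1)/2}\ge(1+c_0\Delta^2)^{(m+2)/4}\ge e^{c_0z/8}\ge m+2\ge\tau,
\]
and hence
\begin{equation}\label{eq:DeltaR}
\Delta R\ge\frac{z\tau}{12\sqrt N}=\frac{z\eps}{12}.
\end{equation}
For small $\kappa$, the right sides of \eqref{eq:Delta} and \eqref{eq:DeltaR} are at least $2^{20}\eps$. Then \eqref{eq:lower} gives $f(\hat x)-f^*\ge4\eps-2\delta>\eps$.
\end{proof}

The matching upper bound starts from an inequality for suffixes.

\begin{lemma}\label{lem:suffix}
Let $V\le\theta$ on $Q\times Q$. Put $\gamma=\gamma_N$ and $L_a=N-a+1$. Then, for all $u\in Q$ and $a\le N$,
\begin{equation}\label{eq:suffix}
\sum_{k=a}^N\phi_k(u)\le\frac{V(u,x^a)}\gamma+\theta\gamma L_a .
\end{equation}
\end{lemma}

\begin{proof}
Dividing \eqref{eq:step} by $\gamma_k$ and summing, we bound the left side by
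\[
\frac{V(u,x^a)}{\gamma_a}+\theta\Big(\frac1\gamma-\frac1{\gamma_a}\Big)+\frac12\sum_{k=a}^N\gamma_k .
\]
Here $1/\gamma-1/\gamma_a\le\gamma L_a/2$, and the last term is at most $\gamma L_a$ by \eqref{eq:sum}. Since $1+\theta/2\le\theta$, the claim follows.
\end{proof}

\begin{theorem}\label{th:upperq}
There is $C=C(\theta)$ such that Algorithm~\ref{alg} succeeds on every member of $\cP_q$ whenever $N\ge C\eps^{-2}\mu^{2/q}$.
\end{theorem}

\begin{proof}
Put $t=2\theta\gamma/\eps=2\sqrt2\,\theta/\tau$, so that
\begin{equation}\label{eq:t}
\theta\gamma=t\eps/2,\qquad N=2/\gamma^2 .
\end{equation}
Note that $\mu\ge1$. For large $C$, the assumption gives $t\le2^{-10}$ and $t^{-q}\ge16\theta\mu$.

\smallskip\noindent\textbf{Case 1: $16\theta t^q\le\eps^2$.}
Let $U_a=\sum_{k\in I,\,k\ge a}(f(x^k)-f^*-\eps)$. Taking $u=x^*$ in \eqref{eq:suffix} gives $U_a\le\theta/\gamma-\eps L_a/2$. If $L_a\ge N/2$, then $\eps L_a/2\ge\theta/(t\gamma)$ by \eqref{eq:t}. Hence $U_a<0$ for all $a\le\lceil N/2\rceil$. In particular, some index $k\ge N/2$ is productive.

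We show that $f(x^k)\le f^*+\eps$ for every productive $k\ge N/2$. This settles $m=\infty$. It also gives $U_a\le0$ for all $a$, which settles $m<\infty$ by \eqref{eq:abel} with $\lambda_k=k^{m/2}$.

Call an index $j$ \emph{good} if $j\in I$ and $f(x^j)\le f^*+\eps/2$. The interval $[N/4,N/2]$ contains a good index. Otherwise, at least $N/8$ consecutive indices $i$ would have $\phi_i(x^*)>\eps/2$ and $\gamma\le\gamma_i\le2\gamma\le\eps/2$. Summing \eqref{eq:step} over them would give $\theta\ge\gamma\eps N/32=\theta/(8t)$, which is false.

Let $k\ge N/2$ be productive, and let $j\le k$ be the last good index. We may assume $j<k$. For $u=(1-t)x^j+tx^*$ we have
\[
g(u)\le(1-t)\eps,\qquad f(u)\le f^*+(1-t)\eps/2 .
\]
So for $j<i<k$ we get $\phi_i(u)\ge t\eps/2=\theta\gamma\ge\gamma_i/2$, and $V(u,x^{i+1})\le V(u,x^i)$ by \eqref{eq:step}. For the step $j$ itself, $\phi_j(u)\ge-t\theta$ and $\gamma_j\le2\gamma\le t/\theta$. By \eqref{eq:step} and \eqref{eq:growth},
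\[
V(u,x^k)\le V(u,x^{j+1})\le\theta t^q+\gamma_jt\theta+\gamma_j^2/2\le2\theta t^q .
\]
Therefore $f(x^k)\le f(u)+\|x^k-u\|\le f^*+\eps/2+2\sqrt{\theta t^q}\le f^*+\eps$.

\smallskip\noindent\textbf{Case 2: $16\theta t^q>\eps^2$.}
Now $\mu<\eps^{-2}$, so $m<\infty$ and $\mu=(m+2)/\ln(m+2)$. Since $\ln\mu\ge\frac12\ln(m+2)$ and $q\le2$,
\begin{equation}\label{eq:m}
t^{-q}\ln(1/t)\ge16\theta\mu\cdot\tfrac12\ln\mu\ge4\theta(m+2)\ge24m .
\end{equation}

We measure the objective from the optimum of the relaxed problem. Put
\begin{gather*}
f_\eps=\min\{f(x):x\in Q,\ g(x)\le\eps\},\qquad H=f^*+\eps-f_\eps\in[\eps,2\theta],\\
e(x)=\frac{f(x)-f_\eps}H,\qquad e_k=e(x^k),\qquad B=\frac{\theta t^q}{\gamma H}.
\end{gather*}
Then $e_k\ge0$ for $k\in I$, and $e(x^*)=1-\eps/H$. We must show that $e(\hat x)\le1$. By \eqref{eq:t} and the assumption of this case,
\[
B\ge\frac{\theta t^{q-1}}\eps\ge\frac{\sqrt\theta}4\,t^{q/2-1}\ge\frac12 .
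\]

Let $z\in Q$ satisfy $g(z)\le\eps$, and let $u=(1-t)z+tx^*$. By convexity,
\[
\phi_k(u)>t\eps\quad(k\in J),\qquad\phi_k(u)\ge t\eps+H\big(e_k-e(z)-t\big)\quad(k\in I).
\]
Substituting this into \eqref{eq:suffix}, we get
\begin{equation}\label{eq:main}
\frac{t\eps}{2H}L_a+\sum_{k\in I,\ k\ge a}\big(e_k-e(z)-t\big)\le\frac{V(u,x^a)}{\gamma H}.
\end{equation}

List the productive indices backwards as $a_1>a_2>\dots$, and put $S_r=e_{a_1}+\dots+e_{a_r}$. First take $z$ with $e(z)=0$. The right side of \eqref{eq:main} is then at most $Bt^{-q}$. For $a=1$, the first term on the left equals $2Bt^{-q}$ by \eqref{eq:t}. Hence
\[
|I|\ge r_1:=\lceil Bt^{-q-1}\rceil .
\]
For $a=a_r$ we obtain
\begin{equation}\label{eq:global}
S_r\le Bt^{-q}+rt\le2rt\qquad(r_1\le r\le|I|).
\end{equation}
Next take $a=a_r$ and $z=x^a$. Then \eqref{eq:growth} and \eqref{eq:main} give
\begin{equation}\label{eq:local}
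\frac{t\eps}{2H}L_{a_r}+S_r\le B+r(e_{a_r}+t)\qquad(1\le r\le|I|).
\end{equation}

Drop the first term of \eqref{eq:local} and substitute $e_{a_r}=S_r-S_{r-1}$. For $r\ge2$ this yields
\[
\frac{S_{r-1}-B}{r-1}\le\frac{S_r-B}r+\frac t{r-1}.
\]
Iterating from $r_1$ downwards and using \eqref{eq:global}, we find
\[
S_r\le B+rt\big(3+\ln(r_1/r)\big)\qquad(r\le r_1).
\]
Let $r_0=\lceil Bt^{-1/2}\rceil$. Since $B\ge1/2$ and $t\le2^{-10}$, we have
\[
r_0\le2Bt^{-1/2},\qquad 2r_0\le r_1\le t^{-3}r_0,\qquad t\big(3+3\ln(1/t)\big)\le\sqrt t .
\]
Together with \eqref{eq:global}, this gives $S_r\le B+r\sqrt t$ for all $r\ge r_0$. For $r\le r_0$ we have $S_r\le S_{r_0}\le3B$. Thus
\begin{equation}\label{eq:mass}
S_r\le3B+r\sqrt t\qquad(1\le r\le|I|).
\end{equation}

We now show that many productive steps occur near the end. Since $S_{2r_0}\le B+2r_0\sqrt t\le5B$, there is $r\in(r_0,2r_0]$ with $r_0e_{a_r}\le5B$. For this $r$, the right side of \eqref{eq:local} is at most $B+10B+4B\sqrt t\le12B$. By \eqref{eq:t},
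\[
L_{a_r}\le\frac{24HB}{t\eps}=6t^qN .
\]
So at least $r_0$ productive indices lie in $[(1-6t^q)N,N]$. Using \eqref{eq:m}, we get
\[
\Lambda:=\sum_{k\in I}k^{m/2}\ge Bt^{-1/2}N^{m/2}e^{-6mt^q}\ge Bt^{-1/4}N^{m/2}.
\]
On the other hand, \eqref{eq:abel} and \eqref{eq:mass} give $\sum_{k\in I}k^{m/2}(e_k-\sqrt t)\le3BN^{m/2}$. Dividing by $\Lambda$ and using the convexity of $e$, we conclude
\[
e(\hat x)\le\sqrt t+3t^{1/4}\le1 . \qedhere
\]
\end{proof}

Theorems~\ref{th:lowerq} and~\ref{th:upperq} give the remaining rows of Table~\ref{tab}.

\begin{corollary}
For all $q\in[1,2]$, $m\in[0,\infty]$ and $\eps\in(0,1/4]$,
\[
N_m(\eps,\cP_q)=\Theta\big(\eps^{-2}\mu^{2/q}\big),
\]
with constants depending only on $\theta$. In particular, the last productive point needs $\Theta(\eps^{-4})$ iterations in the Euclidean case and $\Theta(\eps^{-6})$ iterations on $\cP_1$.
\end{corollary}

\begin{remark}
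On $\cP_1$, in the range $(m+2)/\ln(m+2)\le\eps^{-2}$, the bound $O((m+2)^2\eps^{-2})$ given by the stopping rule of \cite{ASAA} can be improved by the factor $\ln^2(m+2)$ and by no more. Under the hypotheses stated in \cite[Corollary~5.4]{ASAA}, no bound $O(\eps^{-2})$ that is uniform in $m$ can hold, even for the Euclidean prox-function in $\mathbb R^3$.
\end{remark}

\end{document}
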